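# Sublinear-Time Approximate Inference in Dense Probabilistic Circuits via Input-Dependent Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating a probabilistic circuit (PC) takes time proportional to its number of edges, which is quadratic or cubic in the width of a dense layer. Pruning lowers this cost when the learned weights happen to be sparse. We show that sparsity need not be assumed if the pruning may depend on the input. After near-linear preprocessing, our randomized evaluator handles an $h\times h$ layer of any smooth and decomposable PC in expected time $O(h/\varepsilon)$, and an $h\times h\times h$ layer in expected time $O(h^{4/3}\varepsilon^{-2/3}+h/\varepsilon)$. On every input, its expected loss of log-likelihood is at most $\varepsilon$ nats per variable, and its output is unbiased for a slightly smoothed, normalized circuit. On inputs drawn from the circuit, the error bound is two-sided. A backward pass of the same cost gives an approximate E-step for parameter learning. For evaluators that access the weights through partial sums, conditional samples and sorted lists, we prove that both rates are optimal up to a factor $O(\log h)$. This holds for small $\varepsilon\ge 1/h$ and at least $(\log h)/\varepsilon$ variables with unrestricted finite domains.

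## 1 Introduction

Probabilistic circuits (PCs) [6] answer likelihood and marginal queries in one pass over their edges. The cost of that pass limits how wide they can be. With $h$ latent states, a layer of a hidden Markov model (HMM) or a hidden Chow-Liu tree (HCLT) [15] has $h^2$ edges. A layer of an Einsum network [19] has $h^3$.

Dang, Liu and Van den Broeck [8] observed that trained circuits use few of their edges. They prune the edges that carry little flow, bound the resulting loss of likelihood, and spend the savings on more latent states. Their bound is useful when the pruned flow is small, which depends on the model and the data. This leaves a basic question open: *can every dense circuit be run at roughly the cost of a sparse one?*

If one set of edges must serve all inputs, the answer is no (Proposition 1). We therefore first *grow* the circuit, by mixing a small shared backoff component into each layer. We then *prune* it afresh for each input, by sampling edges. The sampling error is controlled in a multiplicative sense that survives all later layers. No assumption on sparsity, rank, mixing or the smallest weight is needed.

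The table gives the cost per layer of losing at most $\varepsilon$ nats per variable, for $\varepsilon\ge 1/h$.

| Layer | Exact pass | Theorem 1 | Lower bound (Theorem 3) |
|---|---|---|---|
| $h\times h$ | $h^2$ | $O(h/\varepsilon)$ | $\Omega\big(h/(\varepsilon\log h)\big)$ |
| $h\times h\times h$ | $h^3$ | $O(h^{4/3}\varepsilon^{-2/3})$ | $\Omega\big(h^{4/3}\varepsilon^{-2/3}/\log h\big)$ |

The second upper bound is the main algorithmic result. A cubic layer has $h^2$ product units, so the evaluator must find the important products without computing most of them. The lower bounds show that the exponent $4/3$ cannot be improved within a broad class of sampling methods. They count probes of the weights, require small $\varepsilon$ and at least $(\log h)/\varepsilon$ variables, and hold even when only the final likelihood is requested.

## 2 Probabilistic Circuits

Let $X_1,\dots,X_n$ have finite domains. Logarithms are natural.

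**Definition 1 (Probabilistic circuit).** A PC is a rooted directed acyclic graph with three kinds of units. An *input* unit is a distribution over one variable. A *product* unit multiplies the values of its children. A *sum* unit $k$ computes $p_k=\sum_c\theta_{c|k}\,p_c$, where $\theta_{\cdot|k}$ is a probability vector. The root computes $p$. The size $|\mathcal C|$ is the number of sum edges.

The *scope* of a unit is the set of variables below it. All our PCs are *smooth* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes). As usual, sums and products alternate, and products have at least two children.

*Evidence* $x$ assigns values to some of the variables. Setting the input units of the other variables to 1 makes the root compute the marginal probability $p(x)$.

**Definition 2 (Layers and width).** A *layer* $K$ is the set of all sum units with a given scope. The *width* $h$ is the largest number of sum and input units that share a scope. Each layer is designated as one of two types.

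- In a *matrix layer*, the children are evaluated individually. Any layer may be treated this way.
- In a *tensor layer*, all children are binary products. They are grouped into *splits* according to the pair of scopes that they multiply. If $I$ and $J$ are the sets of sum and input units with these two scopes, the children in the split are identified with the pairs $(i,j)\in I\times J$.

Absent edges have weight zero, and splits of total weight zero are discarded. A layer may have several splits, so structured decomposability is not assumed.

The layers and splits are given with the circuit. Real arithmetic, random draws and the evaluation of an input unit cost one step. We use hash tables, and alias tables [21], which sample from a finite distribution in constant time after linear setup.

## 3 Sparse Evaluation via Growing and Pruning

**Pruning once for all inputs.** A standard counting argument limits every method that replaces a circuit by a smaller one. We use indicator input units here, so that all parameters are sum weights.

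**Proposition 1 (Static pruning).** Let $d\in\{2,3\}$ and let $h$ be even. There is a distribution $p$ on $[h]^d$ such that every PC $q$ with indicator inputs and $\mathrm{KL}(p\|q)\le 10^{-3}$ has size $\Omega(h^d/\log h)$.

The proof is in Appendix A.1. Conditioning on $X_1$ represents any such $p$ by a circuit of width $O(h)$ with one dense layer. Static pruning can thus be limited to a logarithmic saving.

**Growing a backoff component.** Fix $0<\varepsilon\le1$ and put $\eta=\varepsilon/4$. For a child $c$ of a layer $K$, let
$$w_c=\sum_{k\in K}\theta_{c|k},\qquad\text{so that}\qquad \sum_c w_c=|K|.$$
We define a *backoff distribution* $\rho$ on the children of $K$. In a matrix layer, $\rho_c=w_c/|K|$.

In a tensor layer, consider one split $I\times J$. Let $\omega=\sum_{i,j}w_{ij}$ and $T_{ij}=w_{ij}/\omega$. Write $T_i$ and $T'_j$ for the row and column sums of $T$, and set
$$r_i=\tfrac12\Big(T_i+\tfrac1{|I|}\Big),\qquad r'_j=\tfrac12\Big(T'_j+\tfrac1{|J|}\Big),\qquad \rho_{ij}=\frac{\omega}{|K|}\,r_i\,r'_j. \tag{1}$$
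In both cases $\sum_c\rho_c=1$, and $\rho_c>0$ whenever $w_c>0$.

**Definition 3 (Grown circuit).** The circuit $\mathcal C^+$, with distribution $p^+$, has the sum and input units of $\mathcal C$ and the weights
$$\theta^+_{c|k}=\frac{\theta_{c|k}+\eta\,w_c/|K|+\eta\,\rho_c}{1+2\eta}.$$

This is a normalized, smooth and decomposable PC. Each weight vector moves by at most $\varepsilon/2$ in total variation. If the layers of $\mathcal C$ are fully connected, the graph does not change. We never need to store $\mathcal C^+$.

**Pruning by sampling.** The evaluator computes a value $\hat p$ for the units from the bottom up. Input units are evaluated exactly. The value of a product is the product of its children's values. Each layer is processed by Algorithm 1 with fresh randomness, and the value at the root is returned as $\hat p(x)$.

> **Algorithm 1 (One layer $K$, given child values $v_c\ge0$).**
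>
> 1. Compute $\Delta=\eta\sum_c\rho_cv_c$. If $\Delta=0$, return zero for every $k\in K$.
> 2. *Prune products.* In a matrix layer, put $\tilde v=v$. In a tensor layer, keep each child independently with probability $\pi_c=\min\{1,w_cv_c/\Delta\}$. Put $\tilde v_c=v_c/\pi_c$ if it is kept, and $\tilde v_c=0$ otherwise.
> 3. *Prune edges.* Let $Z=\sum_cw_c\tilde v_c$ and $m=\lceil|K|/\eta\rceil$. Draw $m$ independent edges, choosing $(k,c)$ with probability $\theta_{c|k}\tilde v_c/Z$. Let $N_{kc}$ count the draws of $(k,c)$, with all counts zero if $Z=0$.
> 4. Return
> $$\hat p_k=\frac1{1+2\eta}\Big(\frac Zm\sum_cN_{kc}+\frac{\eta Z}{|K|}+\Delta\Big)\qquad(k\in K).$$

The last two terms in Step 4 protect the units that receive no samples. Such a unit may turn out to be the only one compatible with the evidence outside its scope. Each of the two terms is large enough to replace one missed sample in the corresponding pruning step.

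**Pruning products without computing them.** A direct implementation of Step 2 visits $h^2$ pairs per split. To avoid this, write $v_{ij}=a_ib_j$, and let $\alpha_i\propto r_ia_i$ and $\beta_j\propto r'_jb_j$ be probability vectors. A pair can be proposed from the left, from the right, or from both sides independently:
$$P_1(i,j)=\alpha_i\frac{T_{ij}}{T_i},\qquad P_2(i,j)=\beta_j\frac{T_{ij}}{T'_j},\qquad P_3(i,j)=\alpha_i\beta_j.$$
Here $0/0=0$. The backoff (1) is chosen so that every pair satisfies
$$\pi_{ij}\le h^{4/3}\eta^{-2/3}\,\big(P_1(i,j)\,P_2(i,j)\,P_3(i,j)\big)^{1/3}. \tag{2}$$
Thus, for each pair, at least one of the three proposals finds it often enough within $O(h^{4/3}\eta^{-2/3})$ draws. Appendix A.3 proves (2) and turns it into an exact implementation of Step 2.

## 4 Bounding the Loss of Likelihood and the Running Time

**Theorem 1 (Sparse evaluation).** Let $\mathcal C$ be a smooth and decomposable PC of width $h$ over $n$ variables, and let $0<\varepsilon\le1$. For every evidence $x$:

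**(a)** $\mathbb E\,\hat p(x)=p^+(x)$.

**(b)** If $p(x)>0$, then $\hat p(x)>0$ and $\mathbb E\big[p(x)/\hat p(x)\big]\le e^{\varepsilon n}$.

**(c)** The expected running time is
$$O\big(N/\varepsilon+W+S\,h^{4/3}\varepsilon^{-2/3}\big).$$
Here $N$ counts the sum and input units, and $S$ counts the splits of tensor layers. The quantity $W$ is the total fan-in of the products that are not children of tensor layers.

The preprocessing does not depend on $x$. It takes expected time $O(|\mathcal C|\log|\mathcal C|)$ plus the bound in (c).

The proof is in Appendices A.2–A.4. The number of sum edges does not appear in (c). HMMs and HCLTs with $h$ states have $N,W=O(nh)$ and $S=0$, so they take time $O(nh/\varepsilon)$. A binary tree of cubic layers takes time $O(nh^{4/3}\varepsilon^{-2/3})$ when $\varepsilon\ge1/h$.

Parts (a) and (b) work together. Part (b) limits the loss of likelihood. Part (a) shows that this is not achieved by inflating the output, because $\mathbb E\,\hat p$ is a normalized distribution.

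**Corollary 1 (Log-likelihood error).** In the setting of Theorem 1, the following hold.

**(i)** For every evidence with $p(x)>0$,
$$\log p(x)-\varepsilon n\;\le\;\mathbb E\log\hat p(x)\;\le\;\log p^+(x).$$

**(ii)** Let $x$ be drawn from the marginal of $p$ on any fixed set of variables. For $t>0$, with probability at least $1-2e^{-t}$,
$$-\varepsilon n-t\;\le\;\log\hat p(x)-\log p(x)\;\le\;t.$$
Moreover, $\mathbb E\big(\log\hat p(x)-\log p(x)\big)^2\le e^{\varepsilon n}-1$.

For $0<\delta\le1$, taking $\varepsilon=\delta^2/n$ in (ii) gives mean squared error at most $2\delta^2$ in the *total* log-probability. Marginals of evidence drawn from an HMM or HCLT can therefore be estimated to relative error $O(\delta)$, with constant probability, in time $O(n^2h/\delta^2)$.

Part (i) applies to arbitrary data. Suppose that the layers are fully connected and the weights maximize the training likelihood. Then $\mathcal C^+$ cannot have a higher training likelihood than $\mathcal C$, so the expected estimate of the average training log-likelihood is within $\varepsilon n$ of its exact value. In general, however, $\hat p(x)$ may greatly exceed $p(x)$ on inputs that $p$ considers very unlikely.

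## 5 Scalable Parameter Learning

A *parse* $\tau$ starts at the root and selects one child of each sum it reaches and all children of each product it reaches. Let $p_\theta(\tau,x)$ be the product of its edge weights and input values. The circuit flow of an edge, in the sense of [8], is the posterior probability that the parse contains it. Expectation-maximization (EM) sets the weights proportional to these flows.

**Sampling a parse.** The output of Algorithm 1 decomposes as $\hat p_k=\sum_ce_{kc}$, where
$$e_{kc}=\frac1{1+2\eta}\Big(\frac ZmN_{kc}+\frac{\eta\,w_c\tilde v_c}{|K|}+\eta\rho_cv_c\Big). \tag{3}$$
We put $e_{kc}=0$ if $\Delta=0$. After the forward pass, walk down from the root and choose child $c$ of sum $k$ with probability $e_{kc}/\hat p_k$. This gives a parse $\hat\tau$ of $\mathcal C^+$.

The walk fits within the time bound of Theorem 1. In a tensor layer, the last term of (3) is sampled by choosing a split and then drawing from $P_3$. All other terms have explicitly listed supports.

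**Updating the weights.** Take a dataset $x_1,\dots,x_M$ with all $p(x_l)>0$, and let $\mathcal{LL}$ denote its average log-likelihood. Draw one parse per example, independently. Let $F_{kc}$ be either the fraction of these parses that contain $(k,c)$, or the expectation of that fraction. Put $F_k=\sum_cF_{kc}$ and
$$\theta'_{c|k}=\frac{F_{kc}}{F_k},\qquad \Gamma=\sum_kF_k\,\mathrm{KL}\big(\theta'_{\cdot|k}\,\big\|\,\theta^+_{\cdot|k}\big)\ge0.$$
Units with $F_k=0$ receive the weights $\theta^+$. The input distributions stay fixed; categorical inputs can be learned by writing them as sums over indicators.

**Theorem 2 (Approximate ascent).** With expected fractions,
$$\mathcal{LL}(\theta')\ge\mathcal{LL}(\theta)+\Gamma-\varepsilon n.$$
With sampled fractions,
$$\mathbb E\,\mathcal{LL}(\theta')\ge\mathcal{LL}(\theta)+\mathbb E\,\Gamma-\varepsilon n-\frac{|\mathcal C^+|\log(M+1)}{M}.$$

The proof is in Appendix A.5. The first inequality has the form of the usual EM guarantee, with a loss of $\varepsilon$ nats per variable. The extra term in the second comes from fitting weights to finitely many parses. It is small only when $M$ is large compared with the number of parameters per variable.

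## 6 Limits of Sparse Evaluation

**What may an evaluator see?** We give the evaluator the graph, the input distributions, the input $x$, and unlimited computation. It learns about the sum weights through two kinds of *probes*.

1. It fixes any subset of the indices of $\theta_{c|k}$ in a layer, or of $\theta_{ij|k}$ in a split. It receives the total weight of the matching edges. If that weight is positive, it also receives one matching edge, drawn in proportion to its weight.
2. It requests the position and value of the $t$-th largest entry in a row or column of $(w_{ij})$, with ties broken by index.

The preprocessing in Theorem 1 serves only to answer such probes quickly. An evaluator in this model may also visit the layers in any order, revisit them, and pass messages in any direction.

Call an evaluator *$\varepsilon$-accurate* on a family of PCs if its output is nonnegative and every member $p$ satisfies
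$$\sum_x\mathbb E\,\hat p(x)\le1\qquad\text{and}\qquad\mathbb E_{x\sim p}\,\mathbb E\log\frac{p(x)}{\hat p(x)}\le\varepsilon n,$$
where $x$ ranges over complete assignments. Theorem 1(a,b) implies both conditions.

**How many probes does it need?**

**Theorem 3 (Probe lower bounds).** There is an absolute constant $c_0>0$ with the following property. Let $1/h\le\varepsilon\le1/3200$ and $n\ge(\log h)/\varepsilon$. There are two families of PCs over $n$ finite-valued variables, with width at most $h$, binary products and $O(n)$ layers, such that:

**(a)** In the first family, each layer has $O(h)$ children, and every $\varepsilon$-accurate evaluator needs at least $c_0\,nh/(\varepsilon\log h)$ probes.

**(b)** In the second family, each layer has at most one split, and every $\varepsilon$-accurate evaluator needs at least $c_0\,nh^{4/3}\varepsilon^{-2/3}/\log h$ probes.

Each bound is on the expected number of probes for some member $p$ of the family and $x\sim p$.

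The proof is in Appendix A.6. On these families, Theorem 1 matches the bounds in $n$, $h$ and $\varepsilon$ simultaneously, up to the factor $\log h$. The variables have large domains, although each input unit can be evaluated in constant time. The theorem does not cover data structures built by arbitrary preprocessing of the weights.

## 7 Related Work

Most methods for widening a circuit restrict its weights. Examples are flow-based pruning [8], block-sparse HMMs [4], low-rank factorizations [5] and Monarch matrices [22]. They evaluate a restricted model exactly, whereas Theorem 1 evaluates an unrestricted model approximately. Leland and Choi [13] prove hardness results for replacing a distribution by a compact tractable model. Backurs and Tzamos [2] give conditional evidence that exact HMM decoding needs quadratic time in the number of states.

The closest algorithms are randomized forms of message passing. Stochastic belief propagation [18] samples a column of a pairwise potential in proportion to its message-weighted sum, as our Step 3 does. It spends $O(h)$ time per edge and iteration. On trees, its additive message error after $t$ iterations is $O(t^{-1/2})$, with a constant that may grow exponentially with the diameter. Randomized dynamic programming [10] gives unbiased forward and inside estimates from subsets of the states. Its variance depends on how well a supplied proposal matches the messages. Beam thresholding [11] also prunes per input, and divide-and-conquer sequential Monte Carlo [14] samples on trees. To our knowledge, these works do not give a likelihood guarantee that is uniform over weights and inputs at the costs of Theorem 1, nor the exponent $4/3$.

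Several of our ingredients are established techniques. Two-stage sampling of nonnegative matrix products is due to Cohen and Lewis [7]. Threshold resampling appears in [9], smoothing of sampled beliefs in [12], and the combination of several proposals in [20]. Lemma 1 extends a classical inverse-moment bound for binomial variables [3]. Theorem 2 combines our estimate with the variational view of EM [17] and of sequential Monte Carlo [16]. The change of measure in Theorem 3 follows the pattern of bandit lower bounds [1].

## 8 Conclusions

If a constant loss of log-likelihood per variable is allowed, quadratic PC layers can be evaluated in linear time and cubic layers in time $O(h^{4/3})$, whatever their weights. Both rates are optimal up to a logarithmic factor in the probe model. These results concern operation counts. They do not reduce the memory needed for the weights, and we have not tested them on parallel hardware. It remains open whether the logarithmic gap can be closed, and whether more general preprocessing can beat the exponent $4/3$.

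## A Proofs

### A.1 Pruning Once for All Inputs

*Proof of Proposition 1.* Greedy packing gives $2^{\Omega(h^d)}$ subsets of $[h]^d$, each of size $h^d/2$, whose pairwise symmetric differences have size at least $h^d/8$. Their uniform distributions are pairwise at total variation distance at least $1/8$.

Consider PCs with indicator inputs, $d\le3$ variables and at most $E$ sum edges. They have $O(E)$ inner units, at most $3h$ distinct inputs, and products of fan-in at most 3. Hence there are $(E+h)^{O(E)}$ possible graphs.

Round each weight up or down to a multiple of $1/(250E)$, preserving normalization. Each weight vector moves by at most $1/500$ in total variation. A parse has at most five sum units, so coupling the top-down samplers shows that the distribution moves by at most $0.01$. There are $(E+h)^{O(E)}$ rounded circuits.

By Pinsker's inequality, divergence at most $10^{-3}$ implies total variation below $0.023$. Since $2(0.023+0.01)<1/8$, different members of the packing require different rounded circuits. If size $E$ suffices for all members, then $E\log(E+h)=\Omega(h^d)$. ∎

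### A.2 Pruning One Layer

**Lemma 1.** Let $f>0$. Let $\xi_1,\xi_2,\dots$ be finitely many independent nonnegative random variables, each of which is either constant or takes values in $[0,f]$. Their sum $Y$ satisfies
$$\mathbb E[Y]\cdot\mathbb E\frac1{Y+f}\le1.$$

*Proof.* Let $\xi'_l$ be an independent copy of $\xi_l$, and put $Y_l=Y-\xi_l+\xi'_l$. Then $Y_l\le Y+f$, and $(\xi'_l,Y_l)$ has the law of $(\xi_l,Y)$. With $0/0=0$,
$$\mathbb E[\xi_l]\,\mathbb E\frac1{Y+f}=\mathbb E\frac{\xi'_l}{Y+f}\le\mathbb E\frac{\xi'_l}{Y_l}=\mathbb E\frac{\xi_l}{Y}.$$
Sum over $l$. ∎

**Lemma 2.** Fix the child values $v$, and let $u_k=\sum_c\theta_{c|k}v_c$. Algorithm 1 satisfies $\mathbb E\,e_{kc}=\theta^+_{c|k}v_c$. If $u_k>0$, then $\hat p_k>0$ and $\mathbb E[u_k/\hat p_k]\le1+2\eta$.

*Proof.* If $\Delta=0$, then $\rho_cv_c=w_cv_c=0$ for every $c$. In that case $\theta^+_{c|k}v_c=0$ and $u_k=0$, as required.

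Assume $\Delta>0$, which makes $\hat p_k$ positive. Whenever $w_c>0$ we have $\mathbb E\,\tilde v_c=v_c$. Also $\mathbb E[ZN_{kc}/m\mid\tilde v]=\theta_{c|k}\tilde v_c$. Substituting into (3) gives the first claim.

Put $\tilde u_k=\sum_c\theta_{c|k}\tilde v_c$ and condition on $\tilde v$. If $Z>0$, each of the $m$ draws contributes either $0$ or $Z/m\le\eta Z/|K|$ to unit $k$. Apply Lemma 1 to these contributions together with the constant $\Delta$, taking $f=\eta Z/|K|$. This gives
$$\mathbb E\Big[\frac1{(1+2\eta)\hat p_k}\,\Big|\,\tilde v\Big]\le\frac1{\tilde u_k+\Delta}.$$
If $Z=0$, both sides equal $1/\Delta$.

The terms $\theta_{c|k}\tilde v_c$ of $\tilde u_k$ are independent. A term is nonconstant only in a tensor layer with $0<\pi_c<1$, and then it equals either $0$ or $\theta_{c|k}\Delta/w_c\le\Delta$. Lemma 1 with $f=\Delta$ gives $\mathbb E[1/(\tilde u_k+\Delta)]\le1/u_k$. ∎

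### A.3 Pruning the Products of a Tensor Layer

**Lemma 3.** After preprocessing, Steps 1 and 2 of Algorithm 1 can be performed on a tensor layer in expected time $O(h^{4/3}\eta^{-2/3})$ per split. The kept pairs are returned as a list.

*Proof.* For each split, store the nonzero entries of $T$ in a hash table. For each row and column, store its sum, an alias table, and its nonzero entries in decreasing order.

Given $v_{ij}=a_ib_j$, compute $A=\sum_ir_ia_i$ and $B=\sum_jr'_jb_j$. The split contributes $\eta\omega AB/|K|$ to $\Delta$, so Step 1 takes time $O(h)$ per split. If $AB=0$, all products in the split vanish and none is kept. Otherwise let $\alpha_i=r_ia_i/A$ and $\beta_j=r'_jb_j/B$.

*Proof of (2).* We may assume $T_{ij}>0$. Since $\Delta\ge\eta\omega AB/h$,
$$y:=\frac{w_{ij}a_ib_j}{\Delta}\le\frac h\eta\cdot\frac{T_{ij}\,\alpha_i\beta_j}{r_i\,r'_j}.$$
The arithmetic-geometric mean inequality applied to (1) gives $r_i^2\ge T_i/h$ and $(r'_j)^2\ge T'_j/h$. Therefore
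$$y^2\le\frac{h^4}{\eta^2}\cdot\frac{T_{ij}^2\,\alpha_i^2\beta_j^2}{T_i\,T'_j}=\frac{h^4}{\eta^2}\,P_1P_2P_3.$$
As $\pi_{ij}=\min\{1,y\}\le y^{2/3}$, inequality (2) follows.

Set $\lambda=2h^{4/3}\eta^{-2/3}$ and $\mu_{ij}=\lambda\max_lP_l(i,j)$. By (2), $\pi_{ij}\le\mu_{ij}/2$. Call a pair *heavy* if $\mu_{ij}\ge1$, and *light* otherwise.

*Heavy pairs.* Each $P_l$ has total mass at most 1, so there are at most $3\lambda$ heavy pairs. Those with $\lambda P_1\ge1$ form a prefix of each sorted row. Those with $\lambda P_2\ge1$ form a prefix of each sorted column. After sorting $\beta$, those with $\lambda P_3\ge1$ form a prefix for each $i$. We list all of them without duplicates in time $O(h\log h+\lambda)$, and keep each with probability $\pi_{ij}$.

*Light pairs.* For each $l$, make an independent $\mathrm{Poisson}(\lambda)$ number of draws from $P_l$, discarding draws that select a zero row or column. After building alias tables for $\alpha$ and $\beta$, each draw takes constant time. By Poisson splitting, the pairs appear independently, with probabilities
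$$q_{ij}=1-e^{-\lambda(P_1+P_2+P_3)(i,j)}.$$
For a light pair, $q_{ij}\ge1-e^{-\mu_{ij}}\ge\mu_{ij}/2\ge\pi_{ij}$. Keep each distinct light pair that appears with probability $\pi_{ij}/q_{ij}$.

Every pair is now kept independently with probability exactly $\pi_{ij}$. The expected time is $O(h\log h+\lambda)=O(\lambda)$. ∎

### A.4 Pruning the Whole Circuit

*Proof of Theorem 1.* We regard the estimate at a product as defined whether or not it is computed. The estimate at a unit with scope $\phi$ depends only on the randomness of layers whose scopes are contained in $\phi$. By decomposability, the estimates at the children of a product are independent. The randomness of a layer is also independent of the estimates at its children.

(a) Use induction from the inputs. Expectations multiply at products by independence. At sums, Lemma 2 gives $\mathbb E\,\hat p_k=\sum_c\theta^+_{c|k}\,\mathbb E\,\hat p_c$.

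(b) Consider a unit with $d$ variables in its scope and a positive exact value. We prove by induction that its estimate is positive, and that the expected ratio of its exact value to its estimate is at most

- $(1+2\eta)^{2d-2}$ for an input or product unit;
- $(1+2\eta)^{2d-1}$ for a sum unit.

For inputs the ratio is 1. At a product, the expected ratios multiply. There are at least two children, with scope sizes $d_c$ adding up to $d$, so the exponent is at most $\sum_c(2d_c-1)\le2d-2$.

At a sum $k$, put $u_k=\sum_c\theta_{c|k}\hat p_c$ and $\zeta_c=\theta_{c|k}p_c/p_k$. The $\zeta_c$ form a probability vector. By convexity of the reciprocal,
$$\frac{p_k}{u_k}\le\Big(\sum_{c:\zeta_c>0}\zeta_c\frac{\hat p_c}{p_c}\Big)^{-1}\le\sum_{c:\zeta_c>0}\zeta_c\frac{p_c}{\hat p_c}.$$
Condition on the estimates at the children and apply Lemma 2:
$$\mathbb E[p_k/\hat p_k]\le(1+2\eta)\,\mathbb E[p_k/u_k]\le(1+2\eta)^{2d-1}.$$
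At the root, $(1+2\eta)^{2n-1}\le e^{4\eta n}=e^{\varepsilon n}$.

(c) In addition to the tables of Lemma 3, precompute each positive $w_c$ and an alias table for $(\theta_{c|k}/w_c)_k$. This fits the stated preprocessing time.

The input units, the explicitly evaluated products, and Steps 1–2 of the matrix layers cost $O(N+W)$. Lemma 3 covers Steps 1–2 of the tensor layers. For Step 3, build an alias table for the listed values $w_c\tilde v_c$. Draw $c$ from it, and then draw $k$ from the table of $c$. The draws and Step 4 cost $O(|K|/\varepsilon)$ per layer, and hence $O(N/\varepsilon)$ in total. ∎

*Proof of Corollary 1.* Part (i) is Jensen's inequality applied to Theorem 1(a,b).

For (ii), put $Y=\hat p(x)/p(x)$. Then $\mathbb E\,Y=\sum_{x:p(x)>0}p^+(x)\le1$ and $\mathbb E[1/Y]\le e^{\varepsilon n}$. Markov's inequality gives both tails. The last claim follows from $(\log Y)^2\le Y+1/Y-2$. ∎

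### A.5 Parameter Learning

*Proof of Theorem 2.* We first show that, for every parse $\tau$,
$$\mathbb E\big[\hat p(x)\,\mathbf 1\{\hat\tau=\tau\}\big]=p^+(\tau,x). \tag{4}$$
For a unit $c$ of $\tau$, let $G_c$ be $\hat p_c$ times the probability, given the forward pass, that a walk started at $c$ follows $\tau$. Put $G_c=0$ if $\hat p_c=0$.

At an input, $G$ is the input value. At a product, $G$ is the product of the independent values $G$ of its children. If $\tau$ selects $c$ at the sum $k$, then $G_k=e_{kc}G_c/\hat p_c$, read as zero when $\hat p_c=0$. Conditioning on the lower layers and using Lemma 2 gives $\mathbb E\,G_k=\theta^+_{c|k}\,\mathbb E\,G_c$. Induction proves (4).

Let $Q_x$ be the law of $\hat\tau$. By (4), $\mathbb E[\hat p(x)\mid\hat\tau=\tau]=p^+(\tau,x)/Q_x(\tau)$. Jensen's inequality and Corollary 1 give
$$\mathbb E_{\tau\sim Q_x}\log\frac{p^+(\tau,x)}{Q_x(\tau)}\ge\mathbb E\log\hat p(x)\ge\log p(x)-\varepsilon n. \tag{5}$$

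*Expected fractions.* By Jensen's inequality, $\log p_{\theta'}(x)\ge\mathbb E_{Q_x}\log\big(p_{\theta'}(\tau,x)/Q_x(\tau)\big)$. Replacing $\theta^+$ by $\theta'$ raises the dataset average of the left side of (5) by
$$\sum_{k,c}F_{kc}\log\frac{\theta'_{c|k}}{\theta^+_{c|k}}=\Gamma.$$
This proves the first inequality.

*Sampled fractions.* Write $\mathcal D$ for the dataset, $\boldsymbol\tau$ for the tuple of sampled parses, and $Q$ for its law. Then
$$M\,\mathcal{LL}(\theta')=\log\frac{p^+(\boldsymbol\tau,\mathcal D)}{Q(\boldsymbol\tau)}+M\Gamma-\log\frac{p_{\theta'}(\boldsymbol\tau\mid\mathcal D)}{Q(\boldsymbol\tau)}.$$
Inequality (5) bounds the expectation of the first term from below. By Jensen's inequality, the last logarithm has expectation at most $\log\sum_{\boldsymbol\tau}p_{\theta'(\boldsymbol\tau)}(\boldsymbol\tau\mid\mathcal D)$, with the sum taken over the support of $Q$. Each possible value of $\theta'$ contributes at most 1 to this sum. Every edge count lies in $\{0,\dots,M\}$, so there are at most $(M+1)^{|\mathcal C^+|}$ such values. ∎

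### A.6 Probe Lower Bounds

*Proof of Theorem 3.* The notation in this subsection is local. Replace $h$ by the power of two in $(h/4,h/2]$. We may now use width $2h$, and we have $\varepsilon\ge1/(4h)$ and $n\ge(\log h)/\varepsilon$.

**Step 1: two gadgets.** A gadget has $h$ sum units. Its weights are determined by a table $s$ of *cells* with values in $\mathbb Z_g$. Each sum unit *owns* $b$ cells, and each cell has at most two owners. Put $\gamma=g/b$.

*Matrix gadget.* Let $g=2$ and $b=\lfloor1/(200\varepsilon)\rfloor\le h/2$. There is one variable, with domain $\mathbb Z_2^b$. Input unit $(u,a)$ is uniform on $\{x:x_u=a\}$. The sum units are the pairs $(k,\sigma)\in[h/2]\times\mathbb Z_2$. Unit $(k,\sigma)$ owns the cells $s_{ku}$ for $u\in[b]$, and gives input $(u,a)$ the weight
$$\frac1{4b}+\frac1{2b}\mathbf 1\{a-\sigma=s_{ku}\}.$$
For this owner, the cell is a *hit* if $s_{ku}=x_u-\sigma$.

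*Tensor gadget.* Let $g$ be the least power of two with $g^3\ge400\varepsilon h$. Then $g\ge2$ and $g^3<3200\varepsilon h\le h$. Put $b=h/g^2$. There are two variables, with values $x,y\in\mathbb Z_g^{h/g}$. Left input $(u,a)$ is uniform on $\{x:x_u=a\}$, and right input $(v,a')$ is uniform on $\{y:y_v=a'\}$. Inputs are indexed lexicographically.

There is one cell $s_{uv}$ for each of the $h^2/g^2=hb$ pairs $(u,v)$. Divide the cells equally among the sum units in a fixed way. The owner of $s_{uv}$ gives the product of $(u,a)$ and $(v,a')$ the weight
$$\frac1{2bg^2}+\frac1{2bg}\mathbf 1\{a'-a=s_{uv}\}.$$
All other weights are zero. The cell is a *hit* if $s_{uv}=y_v-x_u$.

In both gadgets, the weights of each unit sum to 1, and $400\varepsilon\le\gamma\le3200\varepsilon\le1$. The density of sum unit $z$ relative to the uniform distribution is
$$\Lambda_z=\frac12+\frac\gamma2\cdot\#\{\text{hits among the cells owned by }z\}. \tag{6}$$
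Moreover, $hb=\Theta(h/\varepsilon)$ in the matrix gadget, and $hb=h^{4/3}\gamma^{-2/3}$ in the tensor gadget. It therefore suffices to prove a lower bound of $\Omega(nhb/\log h)$.

Every probe can be simulated by reading at most one cell. Each cell controls a $g\times g$ block of weights, whose row and column sums do not depend on the cell. A probe of the first kind that fixes both a row and a column index concerns only one block. For any other probe of that kind, the matching weight in each block is known in advance, so we can sample a block and then read its cell. For a probe of the second kind, a row or column of $(w_{ij})$ has one large entry and $g-1$ small entries in each block that it meets. These two values are the same in all blocks, so the requested rank determines the block.

**Step 2: the circuit.** Put $L=\lceil40(\log h)/\gamma\rceil$. Then $L\le41(\log h)/\gamma\le n/2$. Put $R=\lfloor n/(2L)\rfloor\ge n/(4L)$.

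Take $R$ groups of $L$ gadgets, with disjoint variables and cells. Let any remaining variables be independent uniform bits. With $\nu$ denoting the uniform distribution on complete assignments, define
$$p_s(x)=\nu(x)\prod_{r=1}^R\Big(\frac1h\sum_{z=1}^h\prod_{t=1}^L\Lambda_{r,t,z}\Big).$$
Write the long products as binary products separated by one-child sums. The resulting PCs have the structure required by the theorem. Their weights outside the gadgets do not depend on $s$.

Under $\mathbb P_0$, let $s$, $x$ and $\mathbf z=(z_1,\dots,z_R)$ be independent and uniform. Let $\mathbb P$ have density $\prod_{r,t}\Lambda_{r,t,z_r}$ relative to $\mathbb P_0$. Under $\mathbb P$, the table $s$ is uniform and $x\sim p_s$.

Each $\Lambda$ has mean 1 over its cells, so $(x,\mathbf z)$ is also uniform under $\mathbb P$. Call a cell of group $r$ *marked* if $z_r$ owns it. Given $(x,\mathbf z)$, the gadgets are independent. In each gadget, the marked cells have joint density $\Lambda_{r,t,z_r}$, and the other cells are independent and uniform.

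**Step 3: the true likelihood is large.** Under $\mathbb P_0$, the count in (6) is $\mathrm{Binomial}(b,1/g)$. Thus $\Lambda$ has mean 1 and variance $V=\frac\gamma4(1-1/g)\ge\gamma/8$. Its third central moment is $\frac\gamma2(1-2/g)V\le V/2$.

The fourth derivative of $y\log y$ is positive, so Taylor's theorem gives
$$y\log y\ge(y-1)+\tfrac12(y-1)^2-\tfrac16(y-1)^3.$$
Hence $\mathbb E_0[\Lambda\log\Lambda]\ge5V/12\ge\gamma/20$. Keeping only the term $z=z_r$ in each mixture yields
$$\mathbb E_{\mathbb P}\log\frac{p_s(x)}{\nu(x)}\ge R\Big(\frac{L\gamma}{20}-\log h\Big)\ge\frac{RL\gamma}{40}. \tag{7}$$

**Step 4: one cell reveals little.** By Step 1, we may treat the evaluator as a randomized decision tree that reads distinct cells. Its *view* consists of $x$, its coins and the cells read with their values. Condition on $x$, $\mathbf z$ and the coins. An unmarked cell is uniform under both measures, given the earlier reads.

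Suppose that the next cell is marked. Let $H$ be the $\mathbb P_0$-expectation of $\Lambda_{r,t,z_r}$ for its gadget, given the earlier reads. By (6), $H\ge1/2$. Under $\mathbb P$, the density of the new cell relative to the uniform distribution is
$$1+\frac{g\,\mathbf 1\{\text{hit}\}-1}{2bH}.$$
Its KL divergence from uniform is at most its $\chi^2$ divergence, which equals $(g-1)/(4b^2H^2)\le\gamma/b$.

Let $J_r$ count the marked cells read in group $r$. Let $D$ be the KL divergence of the law of the view under $\mathbb P$ from its law under $\mathbb P_0$. Adjoining $\mathbf z$ to the view cannot decrease this divergence, so the chain rule gives
$$D\le\frac\gamma b\sum_r\mathbb E_{\mathbb P}J_r. \tag{8}$$

**Step 5: few marked cells are found.** Set
$$\delta=10^{-4},\qquad\kappa=\lfloor\delta b/\gamma\rfloor,\qquad B=\delta^2hb/\gamma.$$
Let $U_r$ count all cells read in group $r$, and put $U=\sum_rU_r$. Let $\mathcal F_r$ be the event that more than $\kappa$ of the first $\lfloor B\rfloor$ reads in group $r$ are marked.

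Define $\mathbb P_r$ by deleting the factors of group $r$ from the density of $\mathbb P$. Under $\mathbb P_r$, the index $z_r$ is uniform and independent of the view. At most $2B/(\kappa+1)\le2\delta h$ indices own more than $\kappa$ of any $\lfloor B\rfloor$ cells. Hence $\mathbb P_r(\mathcal F_r)\le2\delta$.

Stop the run just before the value of the $(\kappa+1)$-st marked cell of group $r$ is revealed, if that ever happens. The stopped view and $\mathbf z$ determine $\mathcal F_r$. Only marked cells of group $r$ have different conditional laws under $\mathbb P$ and $\mathbb P_r$. By Step 4, the divergence between the two stopped laws is at most $\kappa\gamma/b\le\delta$. Pinsker's inequality gives
$$\mathbb P(\mathcal F_r)\le2\delta+\sqrt{\delta/2}.$$

We always have $J_r\le Lb$. We have $J_r\le\kappa$ unless $\mathcal F_r$ occurs or $U_r>B$. Using (8), Markov's inequality and $L\gamma\ge1$, we obtain
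$$D\le RL\gamma\Big(3\delta+\sqrt{\delta/2}+\frac{\mathbb E_{\mathbb P}U}{RB}\Big). \tag{9}$$

**Step 6: conclusion.** Suppose that an $\varepsilon$-accurate evaluator has $\mathbb E_{\mathbb P}U\le RB/200$. Then (9) gives $D\le RL\gamma/80$.

The normalization condition gives $\mathbb E_0[\hat p(x)/\nu(x)]\le1$. This ratio is a function of the view, so the variational inequality for KL divergence gives
$$\mathbb E_{\mathbb P}\log\frac{\hat p(x)}{\nu(x)}\le D+\log\mathbb E_0\frac{\hat p(x)}{\nu(x)}\le D.$$
Subtracting this from (7),
$$\mathbb E_{\mathbb P}\log\frac{p_s(x)}{\hat p(x)}\ge\frac{RL\gamma}{80}\ge\frac{n\gamma}{320}>\varepsilon n.$$
This contradicts $\varepsilon$-accuracy. Therefore
$$\mathbb E_{\mathbb P}U>\frac{RB}{200}=\Omega\Big(\frac{nhb}{L\gamma}\Big)=\Omega\Big(\frac{nhb}{\log h}\Big).$$
The number of probes is at least $U$, and some table $s$ attains at least the average. ∎
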